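# A Short Proof of the Loss-Gap Theorem for Distributed Screening in Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Tang, Jiang, Jiang and Liu select variables in distributed quantile regression by thresholding the drops in check loss along a sequence of nested models. Their main theorem says that the drop is large for each important variable, and small and asymptotically chi-squared afterwards. We give a short, self-contained proof of all three assertions. It uses one elementary maximal inequality, convexity, and the minimization of a quadratic in one variable. The remainder term improves by a factor $q^{1/4}(q-s)$, where $q$ and $s$ are the numbers of candidate and important variables. Selection consistency follows for any number of machines.

**Keywords:** Check loss, diverging dimension, majority vote, variable screening, Wilks phenomenon.

## 1 Introduction

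When a large data set is spread over many machines, it is natural to select variables on each machine and combine the selections by a vote. This was studied by Chen and Xie (2014) [4], and recently for debiased quantile regression by Chang et al. (2026) [3]. In the procedure of Zhang et al. (2023) [19], each machine ranks the covariates, adds them one at a time, and stops when the check loss no longer drops appreciably.

The main result behind this procedure is Theorem 3 of [19], which describes these drops. We call it the loss-gap theorem. Selection consistency and asymptotic normality (Theorems 4 and 5 there) are short deductions from it. Its original proof has several stages:

- convergence rates for misspecified fits, adapted from Lu and Su (2015) [14];
- two expansions by Knight's identity;
- a covering argument for a uniform quadratic approximation of the loss;
- a normal approximation for a statistic built from partitioned inverses.

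We know of no other proof of the theorem, but there is much related work. In fixed dimension the chi-squared limit goes back to Koenker and Bassett (1982) [12] and Koenker and Machado (1999) [13]. Linear expansions in growing dimension were obtained by Welsh (1989) [18], He and Shao (2000) [7], Belloni et al. (2019) [2], Pan and Zhou (2021) [15] and Jacobson et al. (2026) [11], under different design conditions. Honda and Lin (2023) [9] analyzed forward selection with a stopping rule.

The closest method is that of Andresen and Spokoiny (2014) [1]. For smooth criteria, they showed that approximating the gradient, instead of the criterion, gives a sharper Wilks expansion when there are many nuisance parameters. We borrow this idea. The square-root form of the expansion is also known; see Spokoiny and Zhilova (2015) [17]. Localization by convexity is standard; see Hjort and Pollard (1993) [8]. Our maximal inequality combines the usual symmetrization and counting argument with the Gaussian integration device used by Hsu, Kakade and Zhang (2012) [10].

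The tools are therefore known. The contribution is a short route from them to the whole theorem:

(1) One maximal inequality, proved here without chaining or covering, controls every random supremum.

(2) For important variables, no misspecified estimator is analyzed. The smaller model lies outside a ball around the best population fit in the larger model, and convexity gives the gap.

(3) For unimportant variables, Gram–Schmidt orthogonalization reduces the gap to a problem in one variable. A single estimate then gives both the uniform bound and the chi-squared limit, without a Bahadur representation.

Section 2 recalls the procedure, Section 3 states the conditions and results, and Section 4 concludes. The Appendix contains the main proof. No result of [19] is used.

## 2 Methodology

### 2.1 Nested quantile regression models

One machine holds $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$, where $Y=X^\top\beta^*+\varepsilon$. As in [19], the conditional law of $\varepsilon$ given $X$ is a fixed distribution $F$ with density $f$, and $F(0)=\tau\in(0,1)$. The support $S$ of $\beta^*$ has size $s\ge1$.

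We follow the proofs of Theorems 3–5 in [19] in treating the ranking of the covariates as nonrandom, with the important ones first. By conditioning, this covers such a ranking computed from independent data. The ranking step itself is the subject of Theorems 1 and 2 of [19] and is not studied here.

Keep the first $q>s$ covariates and label them by rank, so that $X\in\mathbb R^q$ and $S=\{1,\dots,s\}$. They are standardized so that $EX_j^2=1$. The quantities $s$, $q$, $\beta^*$ and the law of $X$ may depend on $n$. Put

$$\Sigma=EXX^\top,\qquad \widehat\Sigma=\frac1n\sum_{i=1}^nX_iX_i^\top,\qquad \|u\|_\Sigma^2=u^\top\Sigma u,\qquad \sigma^2=\tau(1-\tau).$$

A subscript $(k)$ denotes the first $k$ coordinates of a vector or the leading $k\times k$ block of a matrix. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

Let $\mathcal M_k=\{b\in\mathbb R^q:b_j=0\text{ for }j>k\}$ and $\rho_\tau(x)=x\{\tau-I(x\le0)\}$. Define

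$$Q(b)=\sum_{i=1}^n\rho_\tau(Y_i-X_i^\top b),\qquad R(b)=E\{\rho_\tau(Y-X^\top b)-\rho_\tau(\varepsilon)\}.$$

Let $\beta_k$ minimize $R$ over $\mathcal M_k$. Thus $\beta_0=0$, and $\beta_k=\beta^*$ for $k\ge s$. The loss gaps are

$$D_k=QL_{k-1}-QL_k\ge0,\qquad\text{where } QL_k=\min_{b\in\mathcal M_k}Q(b).$$

### 2.2 Screening and voting

Given a threshold $c_n^*>0$, a machine finds the first $k$ with $D_k/\sqrt n<c_n^*$ and selects the preceding $k-1$ variables. If there is no such $k$, it selects all $q$. Let $S_n$ be the set of variables selected by more than half of the $L$ machines. The final estimator $\widehat\beta$ is the average of the local fits on $S_n$, and is zero elsewhere.

In [19], votes are cast through nonzero fitted coefficients. This is almost surely the same rule when the fits are basic solutions of their linear programs. Indeed, given the covariates, each fitted coefficient is one of finitely many nonzero linear forms in the responses, which have a joint density. For the same reason, $S_n$ is almost surely the support of $\widehat\beta$.

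## 3 Theoretical Results

### 3.1 Conditions

We keep the numbering of [19]. Write

$$A_k=E\big[f\{X^\top(\beta_k-\beta^*)\}X_{(k)}X_{(k)}^\top\big].$$

**Condition 6** $\max_{k\le s}\|\beta_k\|_\Sigma^2\le c'$ for a constant $c'$. We put $r_0=2\sqrt{c'}$.

**Condition 7** $0<f_{\min}\le f\le f_{\max}$, and $f$ has a bounded continuous derivative.

**Condition 8** $\|\beta_k-\beta_{k-1}\|\ge\gamma_n$ for $1\le k\le s$, where $\gamma_n^2\ge c\,(s^{9/2}/n+s/\sqrt n)$ for a constant $c>0$.

**Condition 9** There is a constant $\mu>0$ with $(q-s)n^{\mu-1/2}\to0$ such that the event

$$\mathcal E=\Big\{\|\widehat\Sigma-\Sigma\|\le \frac{1}{\sqrt q\,\log n},\quad \max_i\|X_i\|\le n^\mu\Big\}$$

satisfies $P(\mathcal E^c)=o\{(q-s)^{-2}n^{-1}\}$.

**Condition 10** For $k\le q$, we have $\lambda_{\min}(A_k)\ge\underline c_k>0$ and $f_{\max}\lambda_{\max}(\Sigma_{(k)})\le\bar c_k$, where $\max_{k\le q}\bar c_k/(k\underline c_k^2)=O(1)$.

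In Condition 9, the source writes $\lambda_{\max}$ for what its proof uses as the spectral norm. Its Condition 10 also restricts a second family of matrices, which we do not need.

Condition 7 needs care, since no density is bounded below on the whole line. To isolate what is used, start from the identity

$$\rho_\tau(y-x-u)-\rho_\tau(y-x)=u\int_0^1\{I(y\le x+vu)-\tau\}\,dv. \tag{1}$$

It gives $\nabla R(b)=E[X\{F(X^\top(b-\beta^*))-\tau\}]$. The first $k$ coordinates of this gradient vanish at $\beta_k$. Hence, for $u\in\mathcal M_k$,

$$R(\beta_k+u)-R(\beta_k)=E\Big[(X^\top u)^2\int_0^1(1-v)f\{X^\top(\beta_k-\beta^*+vu)\}\,dv\Big]\le\frac{f_{\max}}2\|u\|_\Sigma^2. \tag{2}$$

Substituting $f\ge f_{\min}$ into (2), as [19] does, gives the following weaker condition. It is all that we use of Condition 7.

**Condition 7′** The density satisfies $f\le f_{\max}$ and $f(0)\ge f_{\min}>0$, and is Lipschitz near zero. For $k\le q$,

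$$R(\beta_k+u)-R(\beta_k)\ge\frac{f_{\min}}2\|u\|_\Sigma^2\qquad\text{whenever }u\in\mathcal M_k,\ \|u\|_\Sigma\le r_0. \tag{3}$$

**Remark 1.** Condition 7′ is not vacuous. Under Condition 6, inequality (3) holds for Gaussian covariates and any bounded, positive, continuous density, including the Cauchy density. To see this, put $U=X^\top u$ and $W=X^\top(\beta_k-\beta^*)$. The Cauchy–Schwarz and Chebyshev inequalities give

$$E\{U^2I(|U|+|W|>7r_0)\}\le\tfrac{2\sqrt3}{7}EU^2\le\tfrac12EU^2.$$

So (2) yields (3) with $f_{\min}=\frac12\min_{|x|\le7r_0}f(x)$.

**Remark 2.** Positivity of $f$ near zero cannot replace (3). Take $s=1$, $q=2$, normal errors and $\beta^*=(n^{-1/4},0)^\top$. Let the first covariate equal $\pm n^{1/3}$ with probability $n^{-2/3}/2$ each, and zero otherwise. Let the second be an independent random sign. Conditions 6 and 8–10 hold with $\mu=2/5$. However,

$$D_1\le\sum_{i:X_{i1}\ne0}\rho_\tau(Y_i)=O_p(n^{5/12}),$$

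so part (i) of the next theorem fails.

### 3.2 The loss-gap theorem

Set

$$\delta_n=q^{7/4}n^{\mu-1/2}\log^2n.$$

**Theorem 1.** *Assume Conditions 6–10, where Condition 7 may be replaced by Condition 7′.*

*(i) There is a constant $c_0>0$ such that, with probability tending to one,*

$$\min_{1\le k\le s}D_k\ge c_0\big(s^4+\sqrt{sn}\big).$$

*(ii) $\max_{s<k\le q}D_k=O_p(q-s+\delta_n)$.*

*(iii) If $\delta_n\to0$, then, with $J$ ranging over all intervals,*

$$\max_{s<k\le q}\ \sup_J\Big|P\Big\{\frac{2f(0)D_k}{\tau(1-\tau)}\in J\Big\}-P(\chi_1^2\in J)\Big|\to0.$$

This contains Theorem 3 of [19]. Part (i) is the same. The remainder in [19] is

$$\bar\delta_n=q^2(q-s)n^{\mu-1/2}\log^2n=q^{1/4}(q-s)\,\delta_n.$$

Part (ii) there asserts the weaker bound $o_p\{(q-s)^2\log n\}+O_p(\bar\delta_n)$. Part (iii) there has the stronger hypothesis $\bar\delta_n\to0$, and its normalizing constant $\lambda(\tau)w(\tau)$ equals $\tau(1-\tau)/f(0)$.

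**Remark 3.** The original proof passes through a quadratic approximation, equation (53) of [19], which does not hold at the stated rate in general. For fixed $q$ and bounded covariates, every $\mu\in(0,1/2)$ is admissible, and the claimed error is $O_p(n^{\mu-1/2}\log^2n)$. At a fixed nonzero local parameter, however, the error is a sum of independent terms of size $O(n^{-1/2})$ with total variance of order $n^{-1/2}$. By the central limit theorem, its order is $n^{-1/4}$. Our proof does not need this approximation.

### 3.3 Consequences for the final estimator

**Theorem 2.** *(Selection consistency) Suppose the conditions of Theorem 1 hold uniformly over the machines. If $c_n^*=o(\sqrt s)$ and $q-s+\delta_n=o(c_n^*\sqrt n)$, then $P(S_n=S)\to1$ for any sequence $L=L_n$.*

*Proof.* By Theorem 1(i) and (ii), with probability tending to one,

$$\min_{k\le s}D_k/\sqrt n\ge c_0\sqrt s>c_n^*>D_{s+1}/\sqrt n.$$

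On this event the machine selects $S$. Applying this to the worst machine for each $n$ shows that the largest local error probability $p_n$ tends to zero. If $S_n\ne S$, at least $L/2$ machines are wrong. By Markov's inequality, this has probability at most $2p_n$. ∎

This contains Theorem 4 of [19], which makes the stronger assumption $(q-s)^2\log n+\bar\delta_n=o(c_n^*\sqrt n)$. For fixed $L$, asymptotic normality is a by-product of the proof of Theorem 1.

**Theorem 3.** *(Oracle property) In the setting of Theorem 2, let $L$ be fixed, and suppose $\delta_n\to0$ for some $\mu$ admissible in Condition 9. Put $V=\sigma^2f(0)^{-2}\Sigma_{(s)}^{-1}$. If $C_n$ are $m\times s$ matrices with $m$ fixed and $C_nC_n^\top\to G$, then*

$$\sqrt{nL}\,C_nV^{-1/2}(\widehat\beta-\beta^*)_S\xrightarrow{d}N(0,G).$$

Theorem 5 of [19] assumes in its Condition 11 that $E\|X\|^8$ is bounded. Then $q=E\|X\|^2$ is bounded and $\mu=1/3$ is admissible by Markov's inequality, so $\delta_n\to0$. The factor $\sqrt n$ printed there should be $\sqrt{nL}$, because $L$ independent estimators are averaged.

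## 4 Conclusion

The loss-gap theorem follows from two applications of one inequality for the score. Applied globally, it shows that the loss rises outside a small ball, which gives the large gaps and localizes the fits. Applied locally, it makes the score nearly linear, so that each remaining gap is the depth of a parabola up to a small error. Like the original proof, ours treats the ranking as given. A ranking computed from the same local sample would need a further argument.

## A Technical Proofs

Throughout, $n$ is large and $C$ denotes a constant that may change from line to line. Suprema over Euclidean parameters are measurable once the probability space is completed. Besides elementary inequalities, the proof of Theorem 1 uses two classical results.

- **Sauer's lemma** [16]. A family of subsets of $\{1,\dots,n\}$ that shatters no set of size $d+1$ has at most $\sum_{j\le d}\binom nj\le(n+1)^d$ members.
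- **The Berry–Esseen theorem** [6, Section XVI.5]. If $\xi_i$ are independent and centered with $\sum_iE\xi_i^2=1$, then $\sup_x|P(\sum_i\xi_i\le x)-\Phi(x)|\le6\sum_iE|\xi_i|^3$.

We first record what Conditions 9 and 10 provide. Since $A_k\preceq f_{\max}\Sigma_{(k)}$, we have $\lambda_{\min}(\Sigma_{(k)})\ge\underline c_k/f_{\max}$. Also $\bar c_k\ge f_{\max}$, because $\Sigma$ has unit diagonal. Condition 10 therefore gives a constant $c_1>0$ with

$$\lambda_{\min}(\Sigma_{(k)})\ge c_1k^{-1/2},\qquad k\le q. \tag{4}$$

It follows that, on $\mathcal E$,

$$\tfrac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma,\qquad \max_iX_i^\top(n\widehat\Sigma)^{-1}X_i\le h^2:=\frac2{c_1}q^{1/2}n^{2\mu-1}. \tag{5}$$

Taking traces on $\mathcal E$ gives $q\le2n^{2\mu}$. Condition 9 also forces $\mu<1/2$ and $P(\mathcal E^c)=o(1/n)$.

### A.1 Lemmas and Proofs

**Lemma 1.** *Let $(a_i,x_i,y_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, $i\le n$, be independent, with $E\|a_i\|<\infty$. Put*

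$$\Psi(b)=\sum_ia_iI(y_i\le x_i^\top b),\qquad \Lambda=\lambda_{\max}\Big(\sum_ia_ia_i^\top\Big).$$

*Then*

$$E\sup_{b\in\mathbb R^d}\|\Psi(b)-E\Psi(b)\|\le4\sqrt{d\log(3n)}\;E\sqrt\Lambda.$$

*Proof.* Let $\mathcal A$ be the family of sets $\{i:y_i\le x_i^\top b\}$, $b\in\mathbb R^d$. Replace $E\Psi$ by an independent copy of $\Psi$ using Jensen's inequality, insert independent random signs $\omega_i$, and apply the triangle inequality. This bounds the left side by $2EM$, where

$$M=\max_{A\in\mathcal A}\Big\|\sum_{i\in A}\omega_ia_i\Big\|.$$

The usual dimension argument (cf. [5]) shows that $\mathcal A$ shatters no $d+1$ indices. Given such indices, choose coefficients $\alpha_i$, not all zero, with $\sum\alpha_ix_i=0$. After a change of sign, either $\sum\alpha_iy_i>0$, or this sum is zero and some $\alpha_i<0$. Suppose $b$ picked out exactly the indices with $\alpha_i\ge0$. Then every term of $\sum\alpha_i(y_i-x_i^\top b)=\sum\alpha_iy_i$ would be nonpositive, and those with $\alpha_i<0$ would be negative. This is a contradiction, so $|\mathcal A|\le(n+1)^d$.

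Now condition on the data. We may assume $\Lambda>0$. For an independent standard normal vector $N\in\mathbb R^d$ and any $A$, the inequality $\cosh x\le e^{x^2/2}$ gives

$$E_\omega\exp\Big\{\frac{\|\sum_{i\in A}\omega_ia_i\|^2}{4\Lambda}\Big\}=E_NE_\omega\exp\Big\{\frac{\sum_{i\in A}\omega_ia_i^\top N}{\sqrt{2\Lambda}}\Big\}\le E_Ne^{\|N\|^2/4}=2^{d/2}.$$

Summing over $A$ and using Jensen's inequality, we get

$$\exp\{(E_\omega M)^2/(4\Lambda)\}\le2^{d/2}(n+1)^d\le(3n)^d.$$

Thus $E_\omega M\le2\sqrt{\Lambda d\log(3n)}$, and the claim follows. ∎

**Lemma 2.** *Let $d\le q$ and $0<r\le r_0$ be nonrandom, with $nr^2/(d\log n)\to\infty$. With probability tending to one,*

$$Q(b)-Q(\beta_k)\ge\tfrac14f_{\min}nr^2$$

*for all $k\le d$ and all $b\in\mathcal M_k$ with $\|b-\beta_k\|_\Sigma\ge r$.*

*Proof.* Put $a_i=\Sigma_{(d)}^{-1/2}X_{i(d)}$ and

$$\xi(b)=\sum_ia_i\{I(Y_i\le X_i^\top b)-\tau\},\qquad \zeta=\sup_{b\in\mathcal M_d}\|\xi(b)-E\xi(b)\|.$$

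For these weights, $\Lambda\le2n$ on $\mathcal E$ by (5), and $E\Lambda\le\sum_iE\|a_i\|^2=nd$. Hence

$$E\sqrt\Lambda\le\sqrt{2n}+\sqrt{nd\,P(\mathcal E^c)}=O(\sqrt n).$$

Also $E\|\sum_i(a_i-Ea_i)\|\le\sqrt{nd}$. Lemma 1 therefore gives $\zeta=O_p(\sqrt{nd\log n})=o_p(nr)$.

Work on the event $\zeta\le f_{\min}nr/4$. Let $k\le d$ and $u\in\mathcal M_k$ with $\|u\|_\Sigma=r$. By (1), the increment $Q(\beta_k+u)-Q(\beta_k)$ differs from its mean by at most $\zeta r$. So (3) gives

$$Q(\beta_k+u)-Q(\beta_k)\ge\tfrac12f_{\min}nr^2-\zeta r\ge\tfrac14f_{\min}nr^2.$$

By convexity of $Q$, the bound persists further out along each ray from $\beta_k$. ∎

For the last lemma we orthogonalize the design. On $\mathcal E$, Gram–Schmidt writes the $n\times q$ design matrix as $ZU$, where $Z$ has orthonormal columns and $U$ is upper triangular and invertible. By (5), the rows $z_i^\top$ of $Z$ satisfy

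$$\sum_iz_iz_i^\top=I_q,\qquad \|z_i\|\le h.$$

Define $g=\sum_iz_i\{\tau-I(\varepsilon_i\le0)\}$ on $\mathcal E$, and $g=0$ otherwise. On $\mathcal E$, given the covariates, each $g_k$ has mean zero and variance $\sigma^2$.

**Lemma 3.** $\displaystyle\max_{s<k\le q}\Big|\sqrt{2f(0)D_k}-|g_k|\Big|=O_p\big(\sqrt{\delta_n}\big)$.

*Proof.* Work on $\mathcal E$ and substitute $t=U(b-\beta^*)$. This maps $\mathcal M_k$ onto itself for $k\ge s$, and turns $Q(b)$ into

$$H(t)=\sum_i\rho_\tau(\varepsilon_i-z_i^\top t).$$

For $s\le k\le q$, let $\hat t_k$ minimize $H$ over $\mathcal M_k$, so that $QL_k=H(\hat t_k)$. Put $K=\sqrt q\,(\log n)^{2/3}$.

*(I) Localization.* Apply Lemma 2 with $d=q$ and $r=K/\sqrt{8n}$, which tends to zero. By (5), $\|t\|^2\le2n\|b-\beta^*\|_\Sigma^2$. Also $E\|g\|^2\le q$. Hence, with probability tending to one,

$$\max_{s\le k\le q}\|\hat t_k\|\le K/2,\qquad \|g\|/f(0)\le K/2. \tag{6}$$

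*(II) The score is nearly linear.* Define

$$\dot H(t)=\sum_iz_i\{I(\varepsilon_i\le z_i^\top t)-\tau\},\qquad \eta=\sup_{\|t\|\le K}\|\dot H(t)+g-f(0)t\|.$$

We show that $\eta=O_p(\sqrt{\delta_n})$. In this step, expectations are conditional on the covariates.

If $\|t\|\le K$, then $|z_i^\top t|\le hK$. Therefore

$$\dot H(t)+g=\sum_ia_i\{I(\varepsilon_i\le z_i^\top t)-I(\varepsilon_i\le0)\},\qquad a_i=z_iI(|\varepsilon_i|\le hK). \tag{7}$$

The mean of (7) is $f(0)t+\sum_iz_i\phi(z_i^\top t)$, where $\phi(x)=F(x)-\tau-f(0)x$. We have $|\phi(x)|\le Cx^2$ near zero and $|\phi(x)|\le f_{\max}|x|$ everywhere, so $\phi(x)^2\le C|x|^3$ for all $x$. Since $Z$ has orthonormal columns,

$$\Big\|\sum_iz_i\phi(z_i^\top t)\Big\|^2\le\sum_i\phi(z_i^\top t)^2\le ChK\sum_i(z_i^\top t)^2\le ChK^3.$$

For the centered part of (7), we bound $E\Lambda$ in Lemma 1. The matrix $\sum_ia_ia_i^\top$ has mean $P(|\varepsilon|\le hK)I_q\preceq2f_{\max}hK\,I_q$. By independence, its expected squared Frobenius distance from this mean is at most

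$$\sum_i\|z_i\|^4\le h^2q\le h^2K^2.$$

Thus $E\Lambda\le(2f_{\max}+1)hK$. As (7) has the form $\Psi(t)-\Psi(0)$, Lemma 1 gives

$$E\eta\le C\sqrt{hKq\log n}+C\sqrt{hK^3}\le C\sqrt{hK^3}\le C\sqrt{\delta_n}.$$

*(III) Reduction to one variable.* Assume (6), fix $k>s$, and let $e_k$ be the $k$th coordinate vector. Suppose $t\in\mathcal M_{k-1}$ and $\|t+ve_k\|\le K$. Since $t\perp e_k$, the segment from $t$ to $t+ve_k$ lies in the ball of radius $K$. Integrating the $k$th coordinate of $\dot H$ along it, by (1), gives

$$\Big|H(t)-H(t+ve_k)-g_kv+\tfrac12f(0)v^2\Big|\le\eta|v|. \tag{8}$$

For an upper bound, write $\hat t_k=t+ve_k$ with $t\in\mathcal M_{k-1}$. Then

$$D_k\le H(t)-H(t+ve_k)\le(|g_k|+\eta)|v|-\tfrac12f(0)v^2\le\frac{(|g_k|+\eta)^2}{2f(0)}.$$

For a lower bound, take $t=\hat t_{k-1}$ and $v=\operatorname{sign}(g_k)(|g_k|-\eta)_+/f(0)$. By (6), inequality (8) applies, and

$$D_k\ge H(t)-H(t+ve_k)\ge\frac{(|g_k|-\eta)_+^2}{2f(0)}.$$

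Hence $\big|\sqrt{2f(0)D_k}-|g_k|\big|\le\eta$ for all $s<k\le q$ simultaneously. ∎

### A.2 Proofs of Theorems

**Proof of Theorem 1**

(i) Let $1\le k\le s$ and $b\in\mathcal M_{k-1}$. Condition 6 gives $\|\beta_{k-1}-\beta_k\|_\Sigma\le r_0$. Use (2), then the definition of $\beta_{k-1}$, and then (3), (4) and Condition 8:

$$\frac{f_{\max}}2\|b-\beta_k\|_\Sigma^2\ge R(b)-R(\beta_k)\ge R(\beta_{k-1})-R(\beta_k)\ge\frac{f_{\min}}2c_1s^{-1/2}\gamma_n^2.$$

So every point of $\mathcal M_{k-1}$ is at $\Sigma$-distance at least $r$ from $\beta_k$, where

$$r^2=\frac{c_1f_{\min}}{f_{\max}}\,s^{-1/2}\gamma_n^2.$$

Taking $b=\beta_{k-1}$ shows that $r\le r_0$. By Condition 8, there is a constant $c_2>0$ with

$$nr^2\ge c_2\big(s^4+\sqrt{sn}\big)\ge c_2\,s\,n^{3/7}.$$

The last inequality follows by considering $s\ge n^{1/7}$ and $s<n^{1/7}$ separately. Lemma 2 therefore applies with $d=s$. With probability tending to one, for all $k\le s$,

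$$D_k\ge\min_{b\in\mathcal M_{k-1}}Q(b)-Q(\beta_k)\ge\tfrac14f_{\min}c_2\big(s^4+\sqrt{sn}\big).$$

(ii) Lemma 3 gives $f(0)\max_{k>s}D_k\le\sum_{k>s}g_k^2+O_p(\delta_n)$. The sum has mean at most $\sigma^2(q-s)$.

(iii) On $\mathcal E$, given the covariates, $g_k/\sigma$ is a sum of independent centered terms. They are bounded by $h/\sigma$ and have total variance one. By the Berry–Esseen theorem, the conditional distribution function of $g_k/\sigma$ is within $6h/\sigma$ of $\Phi$. Moreover, $h\le C\delta_n\to0$.

Put $W_k=\sqrt{2f(0)D_k}/\sigma$ and let $N$ be standard normal. The density of $|N|$ is less than one. So for every $\theta>0$,

$$\max_{k>s}\sup_x\big|P(W_k\le x)-P(|N|\le x)\big|\le\theta+\frac{12h}\sigma+P(\mathcal E^c)+P\Big(\max_{k>s}\Big|W_k-\frac{|g_k|}\sigma\Big|>\theta\Big).$$

By Lemma 3, the right side tends to $\theta$, which is arbitrary. Hence the distribution functions of $W_k^2$ converge to that of $\chi_1^2$, uniformly in the argument and in $k$. The probability of an interval is a difference of two values or one-sided limits of a distribution function, so (iii) follows. ∎

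**Proof of Theorem 3**

With probability tending to one, all $L$ machines select $S$. Then $\widehat\beta$ is the average of $L$ independent fits of the true model. It suffices to prove the limit, with factor $\sqrt n$, for one such fit $\hat b$.

Use the notation of Lemma 3 and assume (6). For a unit vector $u\in\mathcal M_s$ and small $v>0$, identity (1) gives

$$0\le H(\hat t_s+vu)-H(\hat t_s)\le v\{u^\top(f(0)\hat t_s-g)+\eta\}+\tfrac12f(0)v^2.$$

Divide by $v$, let $v\downarrow0$, and minimize over $u$. This yields $\|(f(0)\hat t_s-g)_{(s)}\|\le\eta=o_p(1)$.

Put $B=\sqrt n\,\Sigma_{(s)}^{1/2}U_{(s)}^{-1}$. By (4), the matrix $BB^\top=\Sigma_{(s)}^{1/2}\widehat\Sigma_{(s)}^{-1}\Sigma_{(s)}^{1/2}$ is within $C/\log n$ of $I_s$ on $\mathcal E$. Therefore

$$\sqrt n\,C_nV^{-1/2}(\hat b-\beta^*)_{(s)}=\frac{f(0)}\sigma C_nB(\hat t_s)_{(s)}=\frac1\sigma C_nBg_{(s)}+o_p(1).$$

Fix $w\in\mathbb R^m$. On $\mathcal E$, given the covariates, $w^\top C_nBg_{(s)}/\sigma$ is a sum of independent centered terms bounded by $Ch\to0$. Its variance tends to $w^\top Gw$, uniformly on $\mathcal E$. Lindeberg's central limit theorem and the Cramér–Wold device finish the proof. ∎
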